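# Limits of the Latent Objective in Self-Paced Curriculum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave conjugacy attaches a latent objective to every model of self-paced curriculum learning (SPCL). In the examples computed by Liu, Ma, Meng, Wang and Zhang, this objective is a sum of penalties on single samples, pairs or group means. It can therefore be estimated from a number of losses that does not depend on the sample size $n$. We show that this feature does not extend to partial order curriculums, for any nondegenerate separable regularizer. We construct curriculums with only two layers, and boundedly many comparisons per sample, on which $n^{1-\delta}$ losses must be read to estimate the normalized latent objective to inverse polylogarithmic accuracy. At accuracy $(\log n)^{-O(\log\log n)}$, a constant fraction of all losses must be read. The bounds hold for randomized adaptive algorithms that know the curriculum. An upper bound shows that, for such curriculums, a polynomial lower bound needs inverse polylogarithmic accuracy. The same lower bounds follow for the distance to monotonicity on a known partial order and for the matching number of bounded-degree bipartite graphs.

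## 1 Introduction

Curriculum learning [2] presents samples in an order supplied by a teacher. Self-paced learning (SPL) [3] lets the learner weight the samples according to their current losses. SPCL [4] combines the two by restricting the weights to a curriculum region. The standard restriction is a list of comparisons $v_i\ge v_j$, each declaring one sample at least as reliable as another.

The theory of these regimes rests on eliminating the weights. Meng et al. [5] showed that SPL minimizes a sum of concave penalties of the losses. Convergence results [6] and age-path algorithms [7] are available in this separable setting. Liu et al. [1] identified the latent objective of SPCL as a sup-convolution. They evaluated it for a single comparison and for group curriculums, and proposed that several comparisons be handled successively.

However, the sup-convolution does not tell us whether a formula of the same kind exists for a whole partial order, even approximately. This matters because such a formula is what allows an objective to be evaluated on a mini-batch. To cover all candidate formulas at once, we ask how many losses an algorithm must read in order to estimate the latent objective.

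The closest lower bounds come from sublinear algorithms. For monotonicity testing on a known order, Fischer et al. [8] proved a bound of $n^{\Omega(1/\log\log n)}$ for Boolean functions, and Yoshida [9] proved $n^{1/2-\delta}$ for real functions. Chen et al. [10] proved a bound for tolerant testing on the hypercube that is subpolynomial in the domain size. All three concern non-adaptive algorithms. Behnezhad, Roghani and Rubinstein proved adaptive bounds for estimating the matching number of an *unknown* graph within $\varepsilon n$. Their bounds are $\Delta^{\Omega(1/\varepsilon)}$ for degree $\log^4n\le\Delta\le n^{\varepsilon}$ [11], and $n^{2-\delta}$ for dense graphs [12]. These works apply at constant accuracy, and our results do not imply theirs. To our knowledge, no linear lower bound at accuracy $n^{-o(1)}$ was known, either for a known order or for an unknown graph of bounded degree.

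This paper makes three contributions. Firstly, we prove a linear lower bound for the latent objective of SPCL, together with an upper bound that locates the relevant accuracy. Secondly, we give a two-step method for designing the hard instances, which needs no secrecy about the order. Thirdly, we deduce that SPCL has no approximate finite-sum form with bounded terms on few samples, and we obtain the linear bounds for monotonicity and matching.

Section 2 collects the tools. Section 3 states the results on SPCL. Section 4 designs hard networks, and Section 5 turns them into curriculums. The longer proofs are in the appendices.

## 2 Related contents on latent objectives and cuts

Bold letters denote vectors, $\mathbf 1$ is the all-ones vector, and logarithms have base 2. Implied constants are absolute unless a dependence is indicated.

### 2.1 Latent objective

The age parameter is fixed and absorbed into the regularizer.

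**Definition 1 (Regularizer).** A regularizer is a convex, lower semi-continuous function $R:[0,1]\to\mathbb R\cup\{+\infty\}$ that is finite on $(0,1)$. It is *nondegenerate* if its right derivative $R'$ is negative somewhere in $(0,1)$.

A degenerate regularizer gives weight zero to every positive loss. The regularizers $-\lambda v$, $\lambda(1-v)^2/2$, $-\lambda\ln v$ and $\lambda(v\ln v-v+1)$ of [1] are all nondegenerate.

**Definition 2 (Partial Order Curriculum).** A curriculum $P$ on $n$ samples is a set of comparisons $v_i\ge v_j$. Its latent objective is
$$F_P(\mathbf l)=\min\Big\{\langle\mathbf v,\mathbf l\rangle+\sum_iR(v_i):\ \mathbf v\in[0,1]^n\text{ satisfies }P\Big\}.$$
It is *two-layer of degree $\Delta$* if the samples split into upper and lower ones, every comparison has $i$ upper and $j$ lower, and each sample occurs in at most $\Delta$ comparisons.

Call a set of samples *closed* if its indicator vector satisfies $P$. Unions and intersections of closed sets are closed. For a cost vector $\mathbf c$, write
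$$\mathbf c(S)=\sum_{i\in S}c_i,\qquad H(\mathbf c)=\min_{S\text{ closed}}\mathbf c(S).$$

**Property 1 (Level Formula).** Let $\nu$ be the law of $-R'(\tau)$ for $\tau$ uniform on $(0,1)$. Then
$$F_P(\mathbf l)-F_P(\mathbf l')=\int\big[H(\mathbf l-s\mathbf 1)-H(\mathbf l'-s\mathbf 1)\big]\,d\nu(s).$$

This is the usual threshold decomposition of convex closure problems [13]. Appendix A gives a proof.

**Property 2 (Decreasing Increments).** If $\mathbf a,\mathbf a'$ are nonnegative, then
$$H(\mathbf c+\mathbf a+\mathbf a')+H(\mathbf c)\le H(\mathbf c+\mathbf a)+H(\mathbf c+\mathbf a').$$

*Proof.* Let $S,S'$ attain the two minima on the right. Use $S\cap S'$ and $S\cup S'$ on the left. ∎

### 2.2 Cut networks

**Definition 3 (Network).** A network is a directed multigraph whose vertices are *free vertices* or *terminals*. Each terminal meets exactly one arc, and one free vertex is the *output*. The *size* is the number of arcs. An input $x$ labels the terminals by bits. The *energy* of a $0/1$ labeling $y$ that extends $x$ is
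$$\sum_{\text{arcs }(u,u')}y_u(1-y_{u'}).$$

Loops and arcs between two terminals contribute a constant for each input, and we delete them whenever they arise.

**Definition 4 (Forcing).** Let $\mathrm{cut}_b(x)$ be the least energy when the output is labeled $b$. The input $x$ *forces $b$ with strength $g$* if $\mathrm{cut}_{1-b}(x)\ge\mathrm{cut}_b(x)+g$. For a network $\mathcal N$, let $q_g(\mathcal N)$ be the least number of input bits that a randomized adaptive algorithm must read to find $b$, with probability at least $2/3$, on every input that forces some $b$ with strength $g$.

**Property 3 (Operations on Networks).**

1. *Scaling.* Taking $k$ copies of every arc, with copied terminals and input bits, multiplies the strength by $k$.
2. *Substitution.* Suppose an input forces $\beta$ with strength $k$ on $\mathcal N'$. In another network $\mathcal N$, replace at most $k$ terminals of value $\beta$ by the output of $\mathcal N'$. After minimization over the free vertices of $\mathcal N'$, the total energy equals the energy of $\mathcal N$ plus a constant.
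3. *Gates.* Any Boolean function of at most nine bits can be forced with strength 1 by a network of bounded size. Each terminal carries a constant, one of the bits, or its complement.
4. *Switches.* Up to a constant in the energy, five arcs simulate an arc that is present exactly when a bit $x$ equals 1. Their terminals carry $x$, $1-x$ or a constant.

*Proof.* Scaling is immediate. In a substitution, labeling the output of $\mathcal N'$ by $1-\beta$ saves at most $k$ in $\mathcal N$ and costs at least $k$ in $\mathcal N'$.

The energies
$$2y(1-x)+2y(1-x')+(1-y),\qquad 2x(1-y)+2x'(1-y)+y$$
force $y=x\wedge x'$ and $y=x\vee x'$, respectively. Scaling and substitution then evaluate any fixed formula.

For a switch, put $\bar x=1-x$ and add a free vertex $z$. Then
$$\min_{z\in\{0,1\}}\big[y_u(1-\bar x)+(1-z)+z(1-x)+z(1-y_u)+z(1-y_{u'})\big]=1+x\,y_u(1-y_{u'}).\quad ∎$$

## 3 Evaluation theory for SPCL

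**Definition 5 (Estimator).** An $\varepsilon$-estimator is a randomized algorithm that knows the curriculum and $R$, and reads entries of $\mathbf l$ adaptively. For every admissible $\mathbf l$, it returns the latent objective within $\varepsilon n$ with probability at least $2/3$. Its cost is the worst-case number of entries read. All other computation is free.

### 3.1 SPL and group curriculum

Let the losses lie in a fixed bounded interval, and put $F(l)=\min_v\{vl+R(v)\}$. This function is 1-Lipschitz. Without a curriculum the latent objective is $\sum_iF(l_i)$, so $O(\varepsilon^{-2})$ random losses suffice. The same holds for disjoint comparisons.

For a group curriculum, the latent objective is $\sum_G|G|\,F(\bar l_G)$, where $\bar l_G$ is the mean loss of group $G$ [1]. We can draw $O(\varepsilon^{-2})$ samples and estimate each of their group means from $O(\varepsilon^{-2})$ losses. In all these cases the cost is polynomial in $1/\varepsilon$ and independent of $n$.

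### 3.2 Partial order curriculum

Our main result shows that overlapping comparisons behave differently.

**Theorem 1 (Linear Lower Bound).** There are absolute constants $\Delta$ and $C$ with the following property. For every nondegenerate $R$ there is $\ell>0$ such that both statements below hold, even if all losses lie in $\{0,2\ell,3\ell\}$.

1. For every $\delta\in(0,1/2]$ and infinitely many $n$, some two-layer curriculum of degree $\Delta$ on $n$ samples requires cost $\Omega(n^{1-\delta})$ at accuracy
$$\varepsilon=(\log n)^{-C\log(1/\delta)}.$$
2. For infinitely many $n$, some two-layer curriculum of degree $\Delta$ on $n$ samples requires cost $\Omega(n)$ at accuracy
$$\varepsilon=(\log n)^{-C\log\log n}.$$

The proof occupies Sections 4 and 5. The cost in part 2 is optimal up to a constant, since one can read every loss. The next result shows that the accuracy in part 1 is optimal up to the power of the logarithm.

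**Theorem 2 (Local Estimator).** For two-layer curriculums of degree $\Delta$, losses in $[0,\ell_{\max}]$ and $\varepsilon\le1$, there is an $\varepsilon$-estimator of cost $\exp(O_{\Delta,\ell_{\max}}(\varepsilon^{-2}))$.

At accuracy $(\log n)^{-1/3}$, for example, $n^{o(1)}$ losses suffice. The proof, in Appendix A, uses the local simulation method of Parnas and Ron [14]. A bound of the same form for matchings appears in [15].

### 3.3 Consequences

**Corollary 3 (No Finite-Sum Form).** Take $P$ and $\varepsilon$ from part 2 of Theorem 1, and let $B\ge1$. Suppose that for all $\mathbf l\in\{0,2\ell,3\ell\}^n$,
$$\Big|\tfrac1nF_P(\mathbf l)-\mathbb E_\xi f_\xi(\mathbf l)\Big|\le\varepsilon/2,$$
where $|f_\xi|\le B$ and each $f_\xi$ can be evaluated from $q$ losses. Then $q=\Omega(\varepsilon^2n/B^2)$. In particular, $q\ge n^{1-o(1)}$ whenever $B=n^{o(1)}$.

*Proof.* By Chebyshev's inequality, the average of $O(B^2/\varepsilon^2)$ independent terms is an $\varepsilon$-estimator. ∎

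This covers mini-batch objectives with arbitrary rules for choosing the batch.

**Corollary 4 (Monotonicity and Matching).** Both lower bounds of Theorem 1 also hold for estimating either of the following within $\varepsilon n$:

- the Hamming distance from a Boolean function to the monotone functions, on a known two-layer order of bounded degree;
- the matching number of an $n$-vertex bipartite graph of bounded degree, given by adjacency lists.

The proof is at the end of Section 5.

## 4 Two steps for designing a hard network

We need a network whose strength and query complexity are both close to its size. The first step achieves large strength with a query complexity that is a small power of the size. The second step raises that power to one.

### 4.1 Hiding one bit

**Theorem 5 (Hidden Bit).** Let $M$ be a sufficiently large power of two, and let $Q=\lfloor M^{1/6}\rfloor$. There is a network of size $M(\log M)^{O(1)}$, with two input distributions $\mathcal D_0,\mathcal D_1$, such that:

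- every input in the support of $\mathcal D_b$ forces $b$ with strength $M$;
- for every deterministic adaptive strategy with at most $Q$ queries, the transcripts under $\mathcal D_0$ and $\mathcal D_1$ have total variation distance at most $Q^{-3}$.

We call this network a *lock*. The proof is in Appendix B.

The lock simulates a random hypergraph whose vertices have hidden types. Two types can be joined by many hyperedges split $1:(K-1)$, or by about $K/4$ times fewer hyperedges split evenly. The two joins have the same pair statistics but very different cut capacities. Along a chain of types, the size of the smallest tree that can distinguish them doubles at every step.

The use of a hierarchy of types that trees cannot distinguish is due to [11], with a different construction and analysis. To place the hypergraph inside a fixed network, we use Valiant's routing through random intermediate points [16].

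### 4.2 Amplification

**Theorem 6 (Amplification).** Let $\mathcal N$ have size $N$, and let $M\le N$ be a sufficiently large power of two. There is a network $\mathcal N'$ of size between $N$ and $N(\log M)^{O(1)}$ with
$$q_g(\mathcal N')=\Omega\big(\min\{M^{1/6}q_g(\mathcal N),\ N/M^2\}\big).$$

The proof is in Appendix C. Each input bit is masked by a parity of a few seed bits, and each seed is stored in locks. A lock serves about $M$ terminals, so the size grows only by a polylogarithmic factor. Sparse parity masks come from work on local pseudorandom generators [17]. Recursion was also used in [12] to get past the birthday bound, by a different mechanism.

**Theorem 7 (Hard Network).** Put $\theta=19/20$. For all integers $g\ge2$ and $j\ge1$, there is a network $\mathcal N$ of size $N$ with
$$2g\le N\le 2g(\log 2g)^{O(j)},\qquad q_g(\mathcal N)=\Omega\big(N(2g)^{-\theta^j}\big).$$

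*Proof.* Start with one free vertex, $g$ arcs entering it from terminals, and $g$ arcs leaving it to terminals. The constant input $b$ forces $b$ with strength $g$. Hence $q_g\ge1$, and the ratio $u=N/q_g$ is at most $2g$.

While $u$ exceeds a large absolute constant $u_*$, apply Theorem 6 with $M\in(u^{1/3}/2,\,u^{1/3}]$. Then $M\le N$ and $N/M^2\ge u^{1/3}q_g\ge M^{1/6}q_g$. The new ratio is therefore at most
$$u\,(\log M)^{O(1)}M^{-1/6}\le u^{\theta},$$
because $1/18>1/20$. Each round multiplies the size by at most $(\log 2g)^{O(1)}$. After at most $j$ rounds, $u\le\max\{u_*,(2g)^{\theta^j}\}$. ∎

## 5 From networks to curriculums

### 5.1 Two-layer realization

**Theorem 8 (Realization).** Given a network of size $N$ and an integer $1\le k\le N$, there is a two-layer curriculum of absolutely bounded degree on $n=O(N)$ samples, of which $k$ are called *probes*, with the following property.

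Each input $x$ determines costs $\pm1$ on the other samples, and each cost depends on at most one bit of $x$. Let $\mathbf c^\alpha$ extend these costs by giving every probe cost $\alpha$. If $x$ forces $b$ with strength $2k$, then
$$H(\mathbf c^2)-H(\mathbf c^1)=kb,\qquad H(\mathbf c^1)-H(\mathbf c^{-1})=k+kb.\tag{1}$$

The proof is in Appendix D. It combines expander replacement [19] with the classical correspondence between cuts and closures [20].

### 5.2 General regularizer

By Property 1, a soft regularizer averages $H$ over many thresholds. We must show that this averaging does not cancel the gap in (1).

*Proof of Theorem 1.* Nondegeneracy gives a compact interval in $(0,\infty)$ of positive length and positive $\nu$-measure. Bisect it repeatedly, keeping the heavier closed half, and let $\ell$ be the common point. Each step keeps at least half the mass, so
$$\nu([\ell-\gamma\ell,\ \ell+\gamma\ell])=\Omega_R(\gamma)\qquad(0<\gamma\le1).\tag{2}$$

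Take a network from Theorem 7 with $g=2k$, and its curriculum from Theorem 8. For $\alpha=1,2$, put $\mathbf l^\alpha=\ell(\mathbf 1+\mathbf c^\alpha)$. These losses lie in $\{0,2\ell,3\ell\}$. Define
$$G_x(\sigma)=H(\mathbf c^2-\sigma\mathbf 1)-H(\mathbf c^1-\sigma\mathbf 1).$$
Property 1 and the positive homogeneity of $H$ give
$$D(x):=F_P(\mathbf l^2)-F_P(\mathbf l^1)=\ell\int G_x(s/\ell-1)\,d\nu(s).$$
The function $G_x$ takes values in $[0,k]$ and is $2n$-Lipschitz. It is nondecreasing by Property 2.

Let $x$ force 1 and $x'$ force 0, both with strength $g$. By (1) and monotonicity, $G_x=k$ on $[0,\infty)$ and $G_{x'}=0$ on $(-\infty,0]$. Thus $G_x\ge G_{x'}$ everywhere. The Lipschitz bound also gives $G_x-G_{x'}\ge k/2$ for $|\sigma|\le k/(4n)$. With (2), we obtain
$$D(x)-D(x')=\Omega_R(k^2/n),$$
uniformly over such pairs.

So a fixed threshold separates the two kinds of input with this margin. If $\varepsilon$ is at most a small $R$-dependent multiple of $(k/n)^2$, a constant number of runs of an $\varepsilon$-estimator on $\mathbf l^1$ and $\mathbf l^2$ finds the forced bit. Each loss depends on at most one input bit. Hence the estimator has cost
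$$\Omega(q_g)=\Omega\big(N(2g)^{-\theta^j}\big).$$

We have $k\le n=O(N)$, and $k/n\ge(\log n)^{-O(j)}$ for large $k$. For part 1, choose $j=O(\log(1/\delta))$ with $\theta^j\le\delta$, and use $2g\le N$. For part 2, choose $j=O(\log\log n)$ with $(2g)^{\theta^j}\le2$. As $k\to\infty$, one further factor $1/\log n$ in $\varepsilon$ absorbs the constant that depends on $R$. ∎

*Proof of Corollary 4.* For $\alpha=\pm1$, let $S_\alpha$ be the set of samples of cost $-1$ in $\mathbf c^\alpha$. The monotone Boolean functions are the indicators of closed sets. The distance from the indicator of $S_\alpha$ to them is $|S_\alpha|+H(\mathbf c^\alpha)$. Since $|S_{-1}|=|S_1|+k$, equation (1) shows that the two distances differ by $kb$. Estimating each within $k/5$ therefore finds $b$, and the parameters are chosen as above.

In a two-layer order, raising an upper value or lowering a lower value creates no violation. The distance thus equals the vertex cover number of the bipartite graph of violated comparisons. By König's theorem, this is its matching number. An adjacency list of that graph is determined by at most $\Delta+1$ function values. ∎

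## 6 Conclusion

The latent objectives of SPL and of group curriculums can be estimated from polylogarithmically many losses at inverse polylogarithmic accuracy. Under a sparse two-layer order the same task can require $n^{1-\delta}$ losses, and a slightly finer accuracy requires $\Omega(n)$. The explicit formulas of the concave conjugacy theory therefore have no local counterpart for general partial orders, whichever nondegenerate regularizer is used.

These are worst-case bounds for evaluating the objective. They do not restrict training methods that make full passes over the data. We have not determined whether the fully linear bound already holds at inverse polylogarithmic accuracy.

## Appendix A. Proofs of Property 1 and Theorem 2

*Proof of Property 1.* For $v\in[0,1]$,
$$vl+R(v)=\tfrac l2+R(\tfrac12)+\int_0^1\big(1_{v>\tau}-1_{1/2>\tau}\big)\big(l+R'(\tau)\big)\,d\tau.$$
The integrand is bounded below. At the endpoints the identity follows from convexity and lower semi-continuity, possibly with value $+\infty$. Put $\mathbf c_\tau=\mathbf l+R'(\tau)\mathbf 1$ and $S_\tau=\{i:v_i>\tau\}$. Summing over the samples, the objective at $\mathbf v$ equals
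$$nR(\tfrac12)+\int_0^1\big[\mathbf c_\tau(S_\tau)-n1_{1/2>\tau}R'(\tau)\big]\,d\tau.$$
For feasible $\mathbf v$, each $S_\tau$ is closed, so $\mathbf c_\tau(S_\tau)\ge H(\mathbf c_\tau)$.

We show that equality can be attained for almost every $\tau$. The closed minimizers of $\mathbf c_\tau$ are stable under intersection. Let $S,S'$ be the smallest ones at $\tau<\tau'$. Comparing $S$ with $S\cup S'$ gives $\mathbf c_\tau(S'\setminus S)\ge0$, and hence $\mathbf c_{\tau'}(S'\setminus S)\ge0$. So $S\cap S'$ is optimal at $\tau'$, which implies $S'\subseteq S$. These nested sets are, for almost every $\tau$, the level sets of one feasible vector. Subtracting the resulting formulas for $\mathbf l$ and $\mathbf l'$ proves the property. ∎

*Proof of Theorem 2.* Apply Property 1 with $\mathbf l'=\mathbf 0$, noting that $F_P(\mathbf 0)$ is known. The integrand does not change when $s$ is clipped to $[0,\ell_{\max}]$. For such $s$ we have $H(-s\mathbf 1)=-sn$. With $\mathbf c=\mathbf l-s\mathbf 1$, the number $H(\mathbf c)$ is the minimum over $[0,1]^n$ of
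$$h(\mathbf v)=\langle\mathbf c,\mathbf v\rangle+\ell_{\max}\sum_{(v_i\ge v_j)\in P}(v_j-v_i)_+.$$
Indeed, raising the upper weights just enough to satisfy $P$ does not increase $h$, and a feasible vector is an average of indicators of closed sets.

The subgradients of $h$ have norm at most $(\Delta+1)\ell_{\max}\sqrt n$. Run $t$ steps of projected subgradient descent from $\mathbf 0$, with step size $1/((\Delta+1)\ell_{\max}\sqrt t)$. The average iterate $\bar{\mathbf v}$ has error at most $(\Delta+1)\ell_{\max}n/\sqrt t$ [22, Theorem 3.2]. Choose $t=O_{\Delta,\ell_{\max}}(\varepsilon^{-2})$ to make this at most $\varepsilon n/2$.

Assign each penalty term to its upper sample. Then $h(\bar{\mathbf v})$ is a sum of $n$ bounded terms, and the $i$th term depends only on losses within distance $t+1$ of $i$ in the comparison graph. Averaging over $O_{\Delta,\ell_{\max}}(\varepsilon^{-2})$ independent pairs $(s,i)$ gives the estimator. ∎

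## Appendix B. Proof of Theorem 5

Write $M=2^r$. Let $T$ be the power of two in $(4r,8r]$, and put
$$L=T/2-1,\qquad m=M/T,\qquad K=32T^2,\qquad J=32TM,\qquad \mu=KJ/M.$$
The numbers $T$, $K$ and $\mu$ are polynomial in $r$.

### B.1 Type distribution

The types are $0,\dots,T-1$. Fix $b\in\{0,1\}$. A pair $a<a'$ is *strong* if $a'=a+1$, except that $(L,L+1)$ is strong only when $b=1$. All other pairs are *weak*. Put $\kappa=1$ for strong pairs and $\kappa=K/2$ for weak pairs.

We define an exchangeable law $\pi_b$ on $K$-tuples of types. Each pair $a<a'$ receives mass
$$\frac{K-1}{2T\kappa(K-\kappa)},$$
spread uniformly over the arrangements of $\kappa$ copies of $a'$ and $K-\kappa$ copies of $a$. Strong pairs contribute at most $1/(2T)$ to the event $t_1=a$, and weak pairs contribute at most $1/K\le1/(2T)$. Give each constant tuple $(a,\dots,a)$ the mass that makes $\pi_b(t_1=a)=1/T$. Whether a pair is strong or weak,
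$$\pi_b(t_1=a,\ t_2=a')=\frac1{2TK}\qquad(a\ne a').\tag{3}$$

A *hyperforest* is a family of $K$-tuples, each consisting of distinct vertices, whose vertex–tuple incidence graph is acyclic.

**Lemma 9 (Forest Identity).** Consider a hyperforest with fewer than $2^{L-1}$ vertices. For each vertex $u$, let $\varphi_u$ be a function on types that is constant on $\{1,\dots,T-2\}$. For independent uniform types $t_u$, the number
$$Z_b=\mathbb E\Big[\prod_u\varphi_u(t_u)\prod_eT^K\pi_b(t_e)\Big]$$
does not depend on $b$. Here $t_e$ is the tuple of types of the hyperedge $e$.

*Proof.* Define the depth $d(a)=\min(a,T-1-a)$. Let $\mathcal B_j$ be the algebra of functions that are constant on $\{a:d(a)>j\}$. For functions $f_2,\dots,f_K$, put
$$\Phi_b(a)=\mathbb E_{\pi_b}\Big[\prod_{k=2}^Kf_k(t_k)\ \Big|\ t_1=a\Big].$$
We make two claims.

(i) If $0\le j\le L-2$ and all $f_k\in\mathcal B_j$, then $\Phi_0=\Phi_1\in\mathcal B_{j+1}$.

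(ii) If in addition $j\ge1$ and all but one of the $f_k$ lie in $\mathcal B_{j-1}$, then $\Phi_b\in\mathcal B_j$.

For (i), suppose first that $d(a)>j+1$. Every pair joining $a$ to a type of depth at most $j$ is weak. The contribution of these pairs to $\Phi_b(a)$, and their total conditional probability, depend on neither $a$ nor $b$. On all other tuples, each $f_k$ takes its constant value. So $\Phi_b(a)$ depends on neither $a$ nor $b$. If instead $d(a)\le j+1$, then $a\notin\{L,L+1\}$, and the law conditional on $t_1=a$ does not depend on $b$.

For (ii), let $f_2$ be the exceptional function. Write $f_2=f+f'$, with $f\in\mathcal B_{j-1}$ and $f'$ supported at depth $j$. The contribution of $f$ lies in $\mathcal B_j$ by (i). Now suppose $d(a)>j$ and $f'(t_2)\ne0$. A tuple contains at most two types, so all its types have depth at least $j$. Hence $f_3,\dots,f_K$ take their constant values. The contribution of $f'$ is then a fixed multiple of
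$$\sum_{a'}f'(a')\,\pi_b(t_2=a'\mid t_1=a),$$
which is independent of $a$ by (3). This proves (ii).

Root each component at a vertex and integrate from the leaves. The resulting message at $u$ is $\varphi_u$ times one factor $\Phi_b$ for each child hyperedge. We show by induction on size that, for $0\le j\le L-2$, a subtree with fewer than $2^{j+1}$ vertices has a message in $\mathcal B_j$ that is independent of $b$. For a single vertex this is the assumption on $\varphi_u$. Otherwise, at most one subtree below a given child hyperedge has $2^j$ or more vertices. Claims (i) and (ii) apply to that hyperedge, and $\mathcal B_j$ is closed under products. Taking $j=L-2$ proves the lemma. ∎

### B.2 Random hypergraph

Let $V=\{0,1\}^r$. Fix disjoint subsets $V_0,V_{T-1}$ of size $m$. Partition the remaining vertices uniformly at random into classes $V_1,\dots,V_{T-2}$ of size $m$. Call the resulting type assignment $t$.

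Consider the *nodes* $(i,p)$ with $0\le i\le2r$ and $p\in V$. A *wire* $(u,w,h)\in V^3$ starts at $(0,u)$. In its first $r$ steps it overwrites the bits of its position, in order, with those of $w$. In the next $r$ steps it overwrites them with those of $h$. Each node outside the last layer thus has two possible successors.

A *routed hyperedge* is a tuple
$$e=(h;\ u_1,\dots,u_K;\ w_1,\dots,w_K)\in V^{2K+1}.$$
Its members are the $u_k$ and its wires are the $(u_k,w_k,h)$. Given $t$, take independent Poisson numbers of copies of the routed hyperedges, with means
$$\Lambda_t(e)=JM^{-2K-1}\,T^K\pi_b(t_e).$$
Under the probability law $\Lambda_t/J$, the types are drawn from $\pi_b$ and the members are drawn independently from the corresponding classes. The points $h,w_1,\dots,w_K$ are independent and uniform. Each $u_k$ is uniform on $V$, so a given wire visits a given node with probability $1/M$.

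The following events hold simultaneously with probability $1-O(1/M)$.

**(a) Every node meets at most $2\mu$ hyperedges.** Each count is Poisson with mean at most $\mu$. It exceeds $2\mu$ with probability at most $e^{-\mu/3}$. Since $\mu\ge r^3$, a union bound applies.

**(b) If $b=0$, at most $M$ hyperedges have both a member of type at most $L$ and a member of type above $L$.** All $(T/2)^2$ crossing pairs are weak. Each contributes mean at most $J\cdot2/(TK)=2M/T^2$. The total is Poisson with mean at most $M/2$.

**(c) If $b=1$, every labeling of $V$ that is 1 on $V_0$ and 0 on $V_{T-1}$ is nonconstant on at least $8M$ hyperedges.** Let $p_a$ be the fraction of ones in $V_a$. Each strong pair has $J/(2T)=16M$ hyperedges on average. The count is therefore Poisson with mean at least
$$16M\sum_{a=0}^{T-2}p_a(1-p_{a+1})\ge16M\sum_{a=0}^{T-2}(p_a-p_{a+1})=16M.$$
It falls below $8M$ with probability at most $e^{-2M}$, and there are at most $2^M$ labelings.

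### B.3 Fixed network

Take the vertices of $V$, together with $2K\mu$ vertices called *slots* at every node. For every $h\in V$, take $2\mu$ *hubs*. A hub is Lawler's hyperedge gadget [21]. It has $K$ ports and two further vertices $\alpha,\omega$, with an arc from every port to $\alpha$, one arc $\alpha\to\omega$, and an arc from $\omega$ to every port.

A *link* is a pair of opposite switched arcs, as in Property 3. Put links

- between each $u\in V$ and all slots of $(0,u)$;
- between all slots of a node and all slots of its successors;
- between all slots of $(2r,h)$ and all ports at $h$.

This network has size $Mr^{O(1)}$ and does not depend on the hypergraph.

The hypergraph determines the switch bits as follows. At each node, sort the wires through it by hyperedge, copy number and index $k$, and give them successive slots. In the same way, give successive hubs to the hyperedges ending at $h$. Any excess receives no slot or hub. Turn on the links that carry the $k$th wire of a hyperedge from $u_k$, through its slots, to the $k$th port of its hub. Turn off all other links. Each switch bit is then determined by the lists of hyperedges at no more than two nodes.

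Assume (a), and fix the labels on $V$. Distinct hyperedges use disjoint slots and hubs. Apart from the switch constants, a hyperedge has least energy 0 if its members agree. Otherwise it contains a directed path from a label 1 to a label 0, so its energy is at least 1. Energy 1 is attained by giving each wire and port the label of its member, with $y_\alpha=1$ and $y_\omega=0$. Unused slots and hubs have least energy 0.

Finally, merge $V_{T-1}$ into the output, and replace every arc end in $V_0$ by a terminal of value 1. Add $4M$ arcs from the output to terminals of value 0. Up to a common constant, $\mathrm{cut}_1=4M$. By (b) and (c), $\mathrm{cut}_0\le M$ when $b=0$, and $\mathrm{cut}_0\ge8M$ when $b=1$.

Let $\mathcal D_b$ be the input law conditioned on (a)–(c). The first assertion of the theorem follows.

### B.4 Indistinguishability

The conditioning changes each law by $O(1/M)$, so we drop it. We allow the strategy $2Q$ *node queries*, each of which reveals all routed hyperedges through a node. These simulate $Q$ input queries.

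Stop the strategy and call the transcript *bad* if an answer contains more than $2\mu$ hyperedges, or if the member tuples revealed so far, counted with multiplicity, do not form a hyperforest. Until then, at most $s=4QK\mu$ vertices have been seen. Below, $\eta$ denotes a bound of the form $Q^2r^{O(1)}/M$.

*Bad transcripts.* Condition on $t$ and on the history. The newly revealed hyperedges form a Poisson process with intensity $\Lambda_t$, restricted to hyperedges that meet the queried node and no earlier one. In each new hyperedge, mark one member whose wire visits the node.

The hyperforest property is preserved unless an unmarked member coincides with a vertex already seen, with another member of its own hyperedge, or with a member of another new hyperedge. Given the type tuple and all other coordinates, a member is uniform on a class of size $m$. It does not affect the wires of the other members. By the first and second factorial moments of the Poisson process, the expected number of coincidences is at most
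$$\frac{\mu K(s+K)+\mu^2K^2}{m}.$$
Summing over the queries and using (a), a transcript is bad with probability $O(\eta)$ for either $b$.

*Good transcripts.* Fix a good transcript. Let $\mathcal F$ be its set of hyperedges, and let $U$ be the set of all possible routed hyperedges that meet a queried node. Given $t$, the transcript has probability
$$\exp(-\Lambda_t(U))\prod_{e\in\mathcal F}\Lambda_t(e).\tag{4}$$

We first show that the exponential factor hardly depends on $t$ or $b$. Draw a routed hyperedge from $\Lambda_t/J$. Let $A_0$ be the event that some wire visits a queried node in a layer $i\ge r$. Let $A_k$ be the event that wire $k$ visits a queried node in a layer $i<r$. The event $A_0$ depends only on $(h,w_1,\dots,w_K)$, and $A_k$ depends only on $(u_k,w_k)$. Hence
$$\Pr(A_0)+\sum_{k=1}^K\Pr(A_k\setminus A_0)$$
depends on neither $t$ nor $b$.

This sum differs from $\Lambda_t(U)/J$ by at most $\sum_{1\le k<k'}\Pr(A_k\cap A_{k'})$. Every value of $(u_k,u_{k'})$ has probability at most $T/M^2$, so the difference is at most $K^2T(2Q/M)^2$. Thus $\Lambda_t(U)$ is within $O(\eta)$ of a number determined by the transcript alone.

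Next, suppose $s'\le s$ revealed vertices lie outside $V_0\cup V_{T-1}$. Their types are sampled without replacement from $T-2$ classes of size $m$. Every assignment therefore has probability $(1+O(s^2/m))(T-2)^{-s'}$.

Averaging (4) over $t$ now gives $(1+O(\eta))\,Z_b$ times a factor determined by the transcript. Here $Z_b$ is as in Lemma 9, with $\varphi_u$ the indicator of the types allowed for $u$. Since $M<2^{L-1}$, the lemma gives $Z_0=Z_1$.

Summing over transcripts, the total variation distance is $O(\eta)=M^{-2/3}r^{O(1)}$. For large $M$, this is at most $Q^{-3}$. ∎

## Appendix C. Proof of Theorem 6

### C.1 Masks

Put $B=\lceil N/M\rceil$ and $s_0=N/(2^{18}M^2)$. For each of the at most $N$ terminals $e$ of $\mathcal N$, let $\Gamma(e)$ be the set of values of eight independent uniform draws from $\{1,\dots,B\}$.

If $s$ terminals together receive fewer than $6s$ values, at least $2s$ draws repeat an earlier one. For $1\le s\le s_0$, the probability that this happens for some $s$ terminals is at most
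$$\Big(\frac{3N}s\Big)^s2^{8s}\Big(\frac{8s}B\Big)^{2s}\le\Big(\frac3{16}\Big)^s.$$
These bounds sum to less than 1, so we can fix $\Gamma$ for which it never happens. Counting incidences gives:

(∗) For every set $S$ of at most $s_0$ terminals, at least $2\cdot6|S|-8|S|=4|S|$ indices belong to $\Gamma(e)$ for exactly one $e\in S$.

### C.2 The new network

Introduce *seed* bits $z_1,\dots,z_B$, and a *pad* bit $p_e$ for each terminal. Replace terminal $e$ by the output of a gate for
$$p_e\oplus\bigoplus_{i\in\Gamma(e)}z_i.$$
For each literal $z_i$ or $1-z_i$ that is required at $k\ge1$ gate terminals, replace those terminals by the output of one lock, scaled by $\lceil k/M\rceil$. The scaling factors sum to $O(N/M)$. So the resulting network $\mathcal N'$ has size between $N$ and $N(\log M)^{O(1)}$.

To encode an input $x$ of $\mathcal N$, choose $z$ uniformly and put $p_e=x_e\oplus\bigoplus_{i\in\Gamma(e)}z_i$. Give each lock an independent input from $\mathcal D_\beta$, where $\beta$ is the value of its literal. The copies created by scaling carry the same bits. By Property 3, if $x$ forces $b$ with strength $g$, then so does every encoding of $x$.

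Take an algorithm for $\mathcal N'$ with error at most $1/10$ and $q=O(q_g(\mathcal N'))$ queries. If $q>s_0$, the theorem holds. Assume that $q\le s_0$. We show that $q_g(\mathcal N)\le5q/Q$, which completes the proof.

### C.3 Removing the locks

Fix $(z,p)$. We simulate the algorithm while reading few seeds, using the query-by-query coupling of [18].

All locks start *closed*. Suppose a closed lock with history $\sigma$ is queried. Let $\rho_\beta$ be the conditional probability of answer 1 under $\mathcal D_\beta$. Draw a fresh uniform $\xi\in[0,1]$. The answer will be $1_{\xi<\rho_\beta}$ for the true $\beta$.

If this answer is the same for both values of $\beta$, return it without reading the seed. If it is not, or if the lock has already received $Q$ queries, *open* the lock by reading its seed. An open lock answers by the same rule, with $\beta$ known. All answers have exactly the correct law.

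Consider one lock, and fix the algorithm's coins and the variables $\xi$ of all other locks. This determines whether the lock is ever queried. The queries to it then follow a deterministic strategy. Let $P_\beta$ be the law of that strategy's transcript under $\mathcal D_\beta$.

The probability of reaching $\sigma$ with the lock still closed is at most $\min_\beta P_\beta(\sigma)$. For $j\le Q$, the lock therefore opens at its $j$th query with probability at most
$$\sum_\sigma P_0(\sigma)|\rho_0-\rho_1|\le\sum_\sigma\Big(|P_0(\sigma1)-P_1(\sigma1)|+|P_0(\sigma)-P_1(\sigma)|\Big)\le4Q^{-3}.$$
The sums run over histories of length $j-1$ that are possible under both laws and are followed by a query. The last inequality is Theorem 5.

So a queried lock opens within its first $Q$ queries with probability at most $4Q^{-2}$. At most $q$ locks are queried, and at most $q/Q$ receive more than $Q$ queries. The expected number of seeds read is at most $4q/Q^2+q/Q\le2q/Q$.

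Abort the simulation before it reads more than $20q/Q$ seeds. By Markov's inequality, we obtain an algorithm with error at most $1/5$ that reads at most $q$ pads and $20q/Q$ seeds.

### C.4 Removing the masks

We now simulate this algorithm for uniform $z$, with access only to $x$. We may assume that it repeats no query. Each query asks for a linear form in $z$ over $\mathbb F_2$, plus $x_e$ in the case of the pad $p_e$.

If the form is independent of the earlier ones, answer with a fresh uniform bit. Otherwise, choose a linear relation between it and the earlier forms. Read $x_e$ for every pad in that relation, and return the answer that the relation dictates. This simulation is exact.

Let $S$ be the set of terminals at which $x$ was read. Then $|S|\le q\le s_0$. Suppose $i$ belongs to $\Gamma(e)$ for exactly one $e\in S$. In a chosen relation containing $e$, the variable $z_i$ can cancel only against the query to the seed $z_i$. So that seed was queried. By (∗), $4|S|\le20q/Q$.

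We have found the forced bit of $x$, with error at most $1/5$, from at most $5q/Q$ bits of $x$. ∎

## Appendix D. Proof of Theorem 8

*Probes.* Add $k$ probe arcs from the output to new terminals of value 0. Let $E(\alpha)$ be the least energy when each probe arc has weight $\alpha\in[0,2]$. If $x$ forces $b$ with strength $2k$, then
$$E(\alpha)=\min\{\mathrm{cut}_0(x),\ \mathrm{cut}_1(x)+\alpha k\}=E(0)+\alpha kb.\tag{5}$$

*Bounded degree.* For every $D\ge1$ there is a multigraph on $D$ vertices, of absolutely bounded degree, in which every set $S$ with $|S|\le D/2$ is left by at least $2|S|$ edges. Such graphs are obtained from bounded-degree expanders by repeating edges [19].

Replace each free vertex of degree $D$ by such a graph, with two opposite arcs per edge. Attach one of the original arcs to each of the $D$ copies. Changing the minority labels among the copies to the majority label saves at least 2 per changed copy and costs at most 2. Hence $E(\alpha)$ is unchanged. The network now has bounded degree and $O(N)$ arcs.

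*Samples.* An arc $e$ receives an upper sample $A_e$ if its tail is free, and a lower sample $B_e$ if its head is free. If it receives both, their costs are $+1$ and $-1$, respectively. If it meets an original terminal of value $x_e$, its only sample has cost $1-2x_e$. The samples of the probe arcs are the probes, and they have cost $\alpha$.

Impose $v(A_f)\ge v(B_e)$ whenever both samples exist and either $e=f$ or the head of $e$ is the tail of $f$. This is a two-layer curriculum of bounded degree on $O(N)$ samples.

Identify each sample with the indicator of its membership in a set $S$. Then $S$ is closed exactly when there is a labeling $y$ of the free vertices with
$$A_e\ge y_{\mathrm{tail}(e)},\qquad B_e\le y_{\mathrm{head}(e)},\qquad A_e\ge B_e,$$
each inequality being imposed when its samples exist. Sufficiency is immediate. For necessity, label a vertex 1 exactly when some arc $e$ entering it has $B_e=1$.

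For fixed $y$, the cost can be minimized arc by arc:

- An arc $(u,u')$ between free vertices contributes $y_u(1-y_{u'})$.
- An arc at an original terminal contributes its energy minus $x_e$.
- A probe arc with tail $u$ contributes $\alpha y_u$.

Therefore $H(\mathbf c^\alpha)=E(\alpha)-\sum_ex_e$ for $\alpha\in[0,2]$. The probes are upper samples and can be added to any closed set, so $H(\mathbf c^{-1})=H(\mathbf c^0)-k$. Together with (5), these identities give (1). ∎
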